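\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newenvironment{reminder}[1]{\medskip\noindent{\bf Reminder of #1.}\em}{\smallskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Safe}{\mathrm{Safe}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\mine}{\mathrm{mine}}
\newcommand{\Bin}{\mathbf{Bin}}
\newcommand{\Poi}{\mathbf{Poi}}

\title{The Price of High Confidence in Interactive Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

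\begin{document}
\maketitle

\begin{abstract}
Private selection raises the success probability of a non-interactive $\eps$-differentially private algorithm from $p$ to $1-\beta$, at the cost of a constant factor in $\eps$ and a small additive error. Cohen, Lyu, Nelson, Sarl\'os and Stemmer (ITCS 2023) asked for comparable gains online, and obtained them for the sparse vector technique and private multiplicative weights.

We determine the cost of high confidence for interactive mechanisms in general. Every interactive $\eps$-DP mechanism can be boosted, with respect to any sensitivity-$1$ loss on its transcript and for any number of rounds, with privacy parameter
\[
O\Big(\eps+\sqrt{\eps\log(1/\beta)}+\log(1/p)+\log\log(1/\beta)\Big).
\]
Under pure DP, all four terms are necessary, even if the additive error may be an arbitrarily large function of $\eps$, $p$ and $\beta$. Thus the cost for a $1$-DP mechanism is $\Theta(\sqrt{\log(1/\beta)})$, and the cost does not vanish even for a mechanism that ignores its data.

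Our construction also rules out constant-factor boosting under approximate DP. Finally, it shows that the extension theorem of Borgs, Chayes, Smith and Zadik is false for interactive mechanisms, with any factor in place of their factor of two.
\end{abstract}

\section{Introduction}

A differentially private \cite{DMNS06} algorithm that is accurate half of the time can be made accurate almost always. One runs it a random number of times and publishes only the best run. The private selection theorems of \cite{LT19,PS22,CLNSS23} show that this multiplies the privacy parameter by a constant, however many runs are made. As observed in \cite{CLNSS23}, the failure probability $\beta$ then enters the error only through an additive $\log(1/\beta)/\eps$.

An interactive mechanism cannot wait to see which run is best. It must commit to each answer before it receives the next query. Cohen et al.\ \cite{CLNSS23} raised the question of whether high confidence is equally cheap online. They showed that it is for two important algorithms, by redesigning them. We study the question for arbitrary mechanisms: \emph{is there an online counterpart of private selection, and how much privacy does it cost?}

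\paragraph*{The setting.} A mechanism holds a dataset $D\in\calX^n$. Two datasets are neighbors if they differ in one record. In each of $T$ rounds an analyst sends a query $q_t$ and the mechanism returns an answer $a_t$. All sets are finite. A \emph{task} specifies these sets and a real loss $\ell(D,z)$ for each transcript $z=(q_1,a_1,\dots,q_T,a_T)$, with $|\ell(D,z)-\ell(D',z)|\le 1$ for neighbors $D,D'$. Examples are the largest error on a sequence of sensitivity-$1$ queries, and the total cost of a sequence of irrevocable decisions when one record moves that total by at most one.

\begin{definition}[Booster]
For a mechanism $M$ and $p\in(0,1]$, let $\alpha_p(D)$ be the least $\alpha$ such that, against every adaptive analyst, $M$ on input $D$ has loss at most $\alpha$ with probability at least $p$. A mechanism $M^*$ is a \emph{$(p,\beta,\Delta)$-booster} of $M$ if, for every $D$ and every adaptive analyst, its loss is at most $\alpha_p(D)+\Delta$ with probability at least $1-\beta$.
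\end{definition}

For $p=1/2$ this is the interactive form of the better-than-median problem \cite{LT19,CLNSS23}. As in that problem, the guarantee is required on each dataset separately. When $T=1$, private selection with Laplace-noised losses gives, for every $\eta>0$, a $3(\eps+\eta)$-DP booster of any $\eps$-DP mechanism, with $\Delta=O(\log(1/(p\beta))/\eta)$.

Throughout, $L=\ln(1/\beta)$, and $\eps$-DP means $(\eps,0)$-DP.

\paragraph*{Main theorems.} Our first theorem says that every interactive mechanism can be boosted. Its bounds do not depend on the number of rounds or on the size of any set in the task. The booster is Algorithm~\ref{algo:boost}.

\begin{theorem}[Online boosting]\label{theo:upper}
Let $\eps,\delta\ge0$, $p\in(0,1]$ and $\beta\in(0,1/16]$. For every task, every $(\eps,\delta)$-DP mechanism has a $(p,\beta,\Delta)$-booster that is $(\eps^*,e^{2\eps^*}\delta)$-DP, where
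\[
\eps^*=4\eps+4\sqrt{\eps L}+\ln(L/p)+6,\qquad \Delta=2\min\{L,\sqrt{L/\eps}\}.
\]
\end{theorem}

The terms $\sqrt{\eps L}$ and $\ln(L/p)$ have no counterpart for non-interactive algorithms. Our second theorem shows that both are unavoidable, and that allowing more error does not remove them.

\begin{theorem}[Matching lower bound]\label{theo:lower}
Let $\eps\ge0$, $p\in(0,1/2]$, $\beta\in(0,1/16]$ and $\Delta\ge0$. For each bound below there are a task and an $\eps$-DP mechanism such that every $\eps^*$-DP $(p,\beta,\Delta)$-booster of that mechanism satisfies the bound.
\begin{itemize}
\item[(a)] $\eps^*\ge\ln\big(\max\{L/6,\,2/3\}/p\big)$. Here the mechanism ignores its input.
\item[(b)] $\eps^*\ge\sqrt{\eps L}/10$, provided that $1/L\le\eps\le L$.
\item[(c)] $\eps^*\ge\eps/3$.
\end{itemize}
\end{theorem}

Outside the range of (b) we have $\sqrt{\eps L}\le\max\{1,\eps\}$, and the bound in (a) is always at least $\ln(4/3)$. The two theorems therefore determine the price of confidence under pure DP.

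\begin{corollary}\label{coro:price}
For $p\le1/2$, $\beta\le1/16$ and any $\Delta\ge2\min\{L,\sqrt{L/\eps}\}$, the least privacy parameter with which all interactive $\eps$-DP mechanisms can be $(p,\beta,\Delta)$-boosted is
\[
\Theta\Big(\eps+\sqrt{\eps\log(1/\beta)}+\log(1/p)+\log\log(1/\beta)\Big).
\]
If $\eps\le1/L$, it equals $\ln(L/p)$ up to an additive absolute constant.
\end{corollary}

Up to a constant factor, $L/p$ is the number of independent runs needed to see one success with probability $1-\beta$. So for small $\eps$, obtaining the benefit of $N$ runs online costs $\ln N\pm O(1)$ in privacy. Offline, the cost does not depend on $N$.

\begin{algorithm2e}[t]
\caption{The Online Booster}\label{algo:boost}
\DontPrintSemicolon
\LinesNumbered
\KwIn{A dataset $D$, a task, an $(\eps,\delta)$-DP mechanism $M$, parameters $p,\beta$.}
$R\gets\lceil\min\{L,\sqrt{L/\eps}\}\rceil$\;
Sample a hidden level $j\in\{0,\dots,R\}$ with probability $\mu_j\propto\beta^{j/R}$\;
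\eIf{$j=R$}{Answer all queries with $M$ on input $D$\;}{Answer all queries with the strategy $W_{D,j}$ of Section~\ref{sec:levels}, which never fails\;}
\end{algorithm2e}

\subsection{Relation to Prior Work}

\paragraph{Comparison with private selection.} The algorithms of Liu and Talwar \cite{LT19}, Papernot and Steinke \cite{PS22}, and Cohen et al.\ \cite{CLNSS23} choose among completed runs. Their online relatives \cite{LT19,CLNSS23,CL23,CHU26} process a stream of candidates or tests, each of which is non-interactive. We know of no earlier theorem that boosts an arbitrary interactive mechanism.

Talwar \cite{Tal24} proved lower bounds on the number of calls made by a private booster. Our lower bounds are information-theoretic, and apply to boosters that know $M$ completely. From the sparse vector technique \cite{DNRRV09} and from \cite{CLNSS23} we take the idea of sampling one hidden parameter and comparing neighboring inputs at shifted values of it.

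\paragraph{Comparison with other work on interaction.} The composition theorems of differential privacy extend to interactive mechanisms without loss \cite{VW21,Lyu22,VZ23}. Theorem~\ref{theo:lower} shows that private selection does not. Part (a) applies to the exponential mechanism \cite{MT07} as well: offline, a public prior that succeeds with probability $p$ gives an $\eta$-DP algorithm for every $\eta>0$, while online no pure-DP guarantee much below $\ln(1/p)$ is possible.

Separations between offline and online accuracy are known for particular query classes \cite{BSU17,NT26}. In our lower bounds both of the mechanisms being compared are online, and they differ in confidence.

\paragraph{Borrowed tools.} We represent strategies in the sequence form of game theory \cite{KMS94}. Backward induction on this representation was used for privacy by Lyu \cite{Lyu22}. Our safe strategies are a truncated version of Doob's $h$-transform. Claim~\ref{claim:AY} is a discrete version of an Az\'ema--Yor martingale identity \cite{AY79}. Lemma~\ref{lemma:hints} obtains privacy by mixing with a dominating public distribution, an idea that also appears in \cite{CSS26}. We use group privacy to turn high confidence into robustness, as in \cite{GH22}.

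\subsection{Applications and Further Results}

\subsubsection{Accuracy with Probability One}

The offline query release algorithm of \cite{CLNSS23} moves its failure probability into $\delta$. The same can be done for every interactive mechanism.

\begin{corollary}\label{coro:one}
With the parameters of Theorem~\ref{theo:upper}, there is an $(\eps^*,e^{2\eps^*}\delta+e^{\eps^*}\beta)$-DP mechanism whose loss is at most $\alpha_p(D)+\Delta$ with probability one, for every dataset and analyst.
\end{corollary}

\subsubsection{Adaptive Query Release}

Suppose that a $1$-DP mechanism answers adaptive sensitivity-$1$ queries from some class within error $\alpha$, with probability $2/3$. The standard way to reach confidence $1-\beta$ is to answer with the median of $\Theta(L)$ copies, for which composition gives privacy $\Theta(L)$. Theorem~\ref{theo:upper} gives privacy $O(\sqrt L)$ and error $\alpha+2\sqrt L$, whatever the class and the mechanism.

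\subsubsection{A Lower Bound for Approximate Privacy}

Allowing $\delta>0$ does not restore the offline guarantee.

\begin{theorem}\label{theo:approx}
There is an absolute constant $c>0$ with the following property. For all $\eps\in(0,1]$, $\beta\in(0,1/16]$ and $\Delta\ge L$, there are a task and an $\eps$-DP mechanism such that every $(\eps^*,\beta)$-DP $(\frac12,\beta,\Delta)$-booster of it has
\[
\eps^*\ge c\,(\eps^2L^2/\Delta)^{1/3}-3.
\]
\end{theorem}

Take the offline error $\Delta=\Theta(L/\eps)$, fix $\eps$, and let $\beta\to0$. Then the privacy parameter must grow by a factor of $\Omega(\log^{1/3}(1/\beta))$.

\subsubsection{Interactive Mechanisms Cannot Always Be Extended}

Call a mechanism \emph{$\eps$-DP on} $\mathcal H\subseteq\calX^n$ if, for any $D,D'\in\mathcal H$ at Hamming distance $r$, the probabilities of every event differ by a factor of at most $e^{\eps r}$. Borgs, Chayes, Smith and Zadik \cite{BCSZ18} proved that every such non-interactive algorithm extends to a $2\eps$-DP algorithm on all of $\calX^n$. Their construction takes an envelope of likelihoods and normalizes it. The same step appears in the recent resolution of offline pure-DP query release \cite{Fit26}. With interaction, no such theorem holds.

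\begin{theorem}\label{theo:extension}
For all $\eps,\eps^*>0$ there is an interactive mechanism that is $\eps$-DP on a set $\mathcal H$ of datasets, such that no $\eps^*$-DP mechanism agrees with it on $\mathcal H$.
\end{theorem}

\subsection{Intuition}

\paragraph*{The booster.} At each point of the interaction, consider the probability that $M$ will still succeed against the worst continuation. Call a history safe if this probability has never fallen below a threshold $\theta$. We build a strategy that never fails and that gives every safe history \emph{at least} its probability under $M$. It may also visit histories that are safe only for a smaller threshold $\theta'$, and it inflates probabilities by at most $1/(\theta-\theta')$.

A neighboring input dominates this strategy by using a threshold of about $e^{-2\eps}\theta'$. We therefore hide the threshold in a ladder of $R$ levels, whose last level is $M$ itself. Giving the last level probability $\beta$ costs $L/R$ in privacy. The gaps between thresholds shrink to $pe^{-O(\eps R)}/R$, which costs $O(\eps R)+\ln(R/p)$. Balancing these gives Theorem~\ref{theo:upper}.

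\paragraph*{The lower bound.} In each round of our hard task, the data hide a mine in one of many cells and the mechanism picks a cell. The analyst then decides whether the round counts. One record can move the mine in only one counted round, so the loss has low sensitivity. However, it can move the mines in \emph{all} the waived rounds.

The mechanism does not know in advance which rounds will be waived. An analyst who waives the rounds where it tries to avoid the mine forces its likelihood, relative to a strategy no better than guessing, to stay within a factor $e^{\eps^*}$ of a decreasing process. A martingale confined in this way cannot move almost all of its mass off the failing transcripts unless $e^{\eps^*}=\Omega(L/p)$.

For the square-root term, we take a game in which guessing succeeds with probability $e^{-b}$. We add about $b/\eps$ records of hints, with which an $\eps$-DP mechanism wins half of the time. If $\eps^*b/\eps\ll L$, a booster must still win after the hints are erased, and then $\eps^*\gtrsim b$. The best choice is $b=\sqrt{\eps L}$.

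\paragraph*{What remains open.} Our booster computes values in the whole game tree and is not efficient. Our hard tasks have very large datasets, and their loss is a sum over rounds. We do not know whether a constant factor always suffices when the loss is the maximum error over the queries. We also do not determine the exact price under approximate DP.

\section{Proof of the Boosting Theorem}

\subsection{Preliminaries}

A \emph{history} is a sequence $h=(q_1,a_1,\dots,q_t,a_t)$ with $0\le t\le T$. The empty history is $\emptyset$, and $hqa$ extends $h$ by one round. The prefixes of $h$ include $\emptyset$ and $h$. A nonnegative function $F$ on histories is a \emph{flow} if
\[
F(h)=\sum_aF(hqa)\qquad\text{for every non-final $h$ and every query $q$}.
\]
It is a \emph{superflow} if this holds with $\ge$, and a \emph{subflow} if it holds with $\le$.

Flows with $F(\emptyset)=1$ are exactly the randomized strategies of a mechanism: after $h$ and $q$, answer $a$ with probability $F(hqa)/F(h)$. We write $M_D$ for the flow of $M$ on input $D$. Against a deterministic analyst, each transcript $z$ consistent with that analyst has probability $M_D(z)$. Randomized analysts are mixtures of deterministic ones. Hence $M$ is $(\eps,\delta)$-DP if and only if
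\[
\sum_z\big(M_D(z)-e^\eps M_{D'}(z)\big)_+\le\delta
\]
for all neighbors $D,D'$ and all deterministic analysts, where $z$ ranges over consistent transcripts. For $\delta=0$ this says that $M_D\le e^\eps M_{D'}$ pointwise.

\begin{lemma}\label{lemma:sandwich}
If $N$ is a superflow, $U$ is a subflow and $N\le U$, then there is a flow $W$ with $N\le W\le U$ and $W(\emptyset)=N(\emptyset)$.
\end{lemma}

\begin{proof}
Define $W$ from the root down. Given $W(h)\in[N(h),U(h)]$ and a query $q$, we have $\sum_aN(hqa)\le W(h)\le\sum_aU(hqa)$. So some convex combination of the vectors $(N(hqa))_a$ and $(U(hqa))_a$ has sum $W(h)$. Take it to be $(W(hqa))_a$.
\end{proof}

\subsection{Safe Strategies}

For a dataset $D$ and a target $\alpha$, define $V_{D,\alpha}$ on transcripts $z$ and non-final histories $h$ by
\[
V_{D,\alpha}(z)=M_D(z)\,\one[\ell(D,z)\le\alpha],\qquad V_{D,\alpha}(h)=\min_q\sum_aV_{D,\alpha}(hqa).
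\]
This is a subflow, it is at most $M_D$, and it is nondecreasing in $\alpha$. By backward induction, $V_{D,\alpha}(\emptyset)$ is the probability of loss at most $\alpha$ against the worst analyst. Thus $\alpha_p(D)=\min\{\alpha:V_{D,\alpha}(\emptyset)\ge p\}$.

Let $\Safe(D,\alpha,\theta)$ be the set of histories all of whose prefixes $h$ satisfy $V_{D,\alpha}(h)\ge\theta M_D(h)$.

\begin{lemma}\label{lemma:safe}
Let $0<\theta'<\theta\le V_{D,\alpha}(\emptyset)$. There is a flow $W$ with $W(\emptyset)=1$ and
\[
M_D\cdot\one_{\Safe(D,\alpha,\theta)}\;\le\;W\;\le\;\frac{M_D}{\theta-\theta'}\cdot\one_{\Safe(D,\alpha,\theta')}.
\]
Every transcript $z$ with $W(z)>0$ has $\ell(D,z)\le\alpha$.
\end{lemma}

\begin{proof}
Let $N$ be the left-hand side. It is a superflow because the safe set is closed under prefixes, and $N(\emptyset)=1$. Let
\[
Y=\frac{V_{D,\alpha}-\theta'M_D}{\theta-\theta'},\qquad U=Y\cdot\one_{\Safe(D,\alpha,\theta')}.
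\]
Then $0\le N\le U$, and $U$ is at most the right-hand side.

We check that $U$ is a subflow. If $h\notin\Safe(D,\alpha,\theta')$, then $U(h)=0$ and there is nothing to prove. Otherwise a child of $h$ leaves this set only if $Y$ is negative there. So $U(hqa)\ge Y(hqa)$ for all children, and $\sum_aU(hqa)\ge\sum_aY(hqa)\ge Y(h)=U(h)$.

Lemma~\ref{lemma:sandwich} now gives $W$. If $W(z)>0$, then $V_{D,\alpha}(z)\ge\theta'M_D(z)>0$, so $\ell(D,z)\le\alpha$.
\end{proof}

\subsection{The Levels}\label{sec:levels}

Let $R$ be as in Algorithm~\ref{algo:boost}, and put $s=\eps+1/R$. For $0\le j\le R$ define
\[
\pi_j=pe^{-s(R-j)},\qquad\theta_j=pe^{-s(R+2j)},\qquad\theta_j'=e^{-1/R}\theta_j,\qquad\tau_j(D)=\alpha_{\pi_j}(D)+2j.
\]
Also set
\[
K=\frac R{\theta_R}=\frac Rp\,e^{3\eps R+3},\qquad\kappa=\frac1{4K}=\frac{\theta_R}{4R}.
\]
We have $V_{D,\tau_j(D)}(\emptyset)\ge\pi_j\ge\theta_j$. For $j<R$, let $W_{D,j}$ be the flow given by Lemma~\ref{lemma:safe} for the target $\tau_j(D)$ and the thresholds $\theta_j,\theta_j'$. Let $W_{D,R}=M_D$.

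For $j<R$ we have $\theta_j'\ge\theta_R$, and hence $\theta_j-\theta_j'=\theta'_j(e^{1/R}-1)\ge1/K$. Therefore
\begin{equation}\label{eq:density}
W_{D,j}\le K\,M_D\qquad\text{for all }0\le j\le R.
\end{equation}
The flow of Algorithm~\ref{algo:boost} is $M^*_D=\sum_j\mu_jW_{D,j}$.

\subsection{Coupling Neighboring Inputs}

Fix neighbors $D,D'$. To account for $\delta$, define the superflow
\[
X(z)=\big(M_D(z)-e^\eps M_{D'}(z)\big)_++\big(M_{D'}(z)-e^\eps M_D(z)\big)_+,\qquad X(h)=\max_q\sum_aX(hqa).
\]
Privacy of $M$ gives $X(\emptyset)\le2\delta$. In particular, $X=0$ when $\delta=0$. For $\alpha'\ge\alpha+1$ we have
\begin{equation}\label{eq:compare}
M_D\le e^\eps M_{D'}+X,\qquad V_{D,\alpha}\le e^\eps V_{D',\alpha'}+X,
\end{equation}
and likewise with $D$ and $D'$ exchanged. These inequalities hold on transcripts because $\ell$ has sensitivity one. They extend to all histories by backward induction, where for the second one we use the query that attains the minimum in $V_{D',\alpha'}(h)$.

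Call a transcript \emph{clean} if all of its prefixes $h$ satisfy $X(h)\le\kappa M_D(h)$.

\begin{lemma}\label{lemma:couple}
Assume $2\delta\le\kappa$. For every clean $z$ and every $j<R$,
\[
W_{D,j}(z)\le\tfrac43Ke^\eps\,W_{D',j+1}(z)\qquad\text{and}\qquad W_{D,R}(z)\le\tfrac43e^\eps\,W_{D',R}(z).
\]
\end{lemma}

\begin{proof}
Since $z$ is clean and $\kappa\le1/4$, \eqref{eq:compare} gives $M_D(z)\le\frac43e^\eps M_{D'}(z)$. This is the second inequality. By \eqref{eq:density}, the first follows once we show that
\[
W_{D,j}(z)>0\quad\Longrightarrow\quad W_{D',j+1}(z)\ge M_{D'}(z).
\]
This is trivial for $j+1=R$, so let $j+1<R$. Write $u=1/(4R)$, and note that $(1-u)/(1+u)\ge e^{-1/R}$.

We first compare the targets. Let $\alpha=\alpha_{\pi_{j+1}}(D')$. By \eqref{eq:compare} at the root, and since $X(\emptyset)\le\kappa\le u\pi_{j+1}$,
\[
V_{D,\alpha+1}(\emptyset)\ge e^{-\eps}(1-u)\pi_{j+1}\ge\pi_j.
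\]
So $\alpha_{\pi_j}(D)\le\alpha+1$, which means $\tau_{j+1}(D')\ge\tau_j(D)+1$.

Now suppose $W_{D,j}(z)>0$. Then $z\in\Safe(D,\tau_j(D),\theta_j')$. Let $h$ be a prefix of $z$. Using \eqref{eq:compare}, cleanness and $\kappa\le u\theta'_j\le u$, we get
\[
V_{D',\tau_{j+1}(D')}(h)\ge e^{-\eps}(1-u)\theta_j'\,M_D(h),\qquad M_{D'}(h)\le e^\eps(1+u)M_D(h).
\]
Together these give
\[
V_{D',\tau_{j+1}(D')}(h)\ge e^{-2\eps-1/R}\theta_j'\,M_{D'}(h)=\theta_{j+1}M_{D'}(h).
\]
Hence $z\in\Safe(D',\tau_{j+1}(D'),\theta_{j+1})$, and the lower bound of Lemma~\ref{lemma:safe} applies.
\end{proof}

\subsection{Wrap-up}\label{sec:wrap-upper}

\begin{proof}[Proof of Theorem~\ref{theo:upper}]
We start with utility. Level $R$ has probability $\mu_R\le\beta$. At any level $j<R$, Lemma~\ref{lemma:safe} shows that the loss is always at most $\tau_j(D)\le\alpha_p(D)+2(R-1)\le\alpha_p(D)+\Delta$.

For privacy, let $\lambda=L/R$, so that $\mu_j=e^\lambda\mu_{j+1}$. We show that $M^*$ is $(\ln(2K)+\eps+\lambda,\,8K^2\delta)$-DP. If $2\delta>\kappa$, then $8K^2\delta>1$ and this is vacuous. Otherwise, summing Lemma~\ref{lemma:couple} over the levels gives, for clean $z$,
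\[
M^*_D(z)\le\tfrac43e^\eps(Ke^\lambda+1)\,M^*_{D'}(z)\le2Ke^{\eps+\lambda}M^*_{D'}(z).
\]
Fix a deterministic analyst, and consider the minimal consistent histories $h$ with $X(h)>\kappa M_D(h)$. None of them is a prefix of another, and $X$ is a superflow, so their $X$-values sum to at most $2\delta$. Thus $M_D$ produces an unclean transcript with probability at most $2\delta/\kappa=8K\delta$. By \eqref{eq:density}, $M^*_D$ does so with probability at most $8K^2\delta$. This proves the stated privacy bound.

Finally, our choice of $R$ gives $R\le2L$, $\eps R\le\sqrt{\eps L}+\eps$ and $\lambda\le1+\sqrt{\eps L}$. Hence
\[
\ln(3K)+\eps+\lambda\le4\eps+4\sqrt{\eps L}+\ln(L/p)+4+\ln6\le\eps^*.
\]
In particular $8K^2\le e^{2\eps^*}$.
\end{proof}

\section{Proof of the Lower Bound}

\subsection{The Minefield Game}

The game has $T$ rounds and $A\ge2$ cells, identified with $\Z_A$. In round $t$ the mechanism names a cell $a_t$. The analyst then announces a verdict $x_t\in\{0,1\}$. The round is \emph{counted} if $x_t=1$ and \emph{waived} if $x_t=0$. Formally, $x_t$ is the query of round $t+1$, the first query is ignored, and so is one extra final answer.

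A record is a vector $v\in\Z_A^T$, and a dataset has $n=A^T$ records. The record $v$ is \emph{active} in round $t$ if $v_i=0$ for every counted round $i<t$. Let
\[
\mine_t(D,x)=\sum_{v\in D\text{ active in round }t}v_t\pmod A.
\]
This depends on $x$ only through $x_1,\dots,x_{t-1}$. Round $t$ is a \emph{hit} if $a_t=\mine_t(D,x)$. The loss is half the number of counted hits.

A record makes a nonzero contribution to at most one counted round. Replacing it therefore changes the mine in at most two counted rounds, so the loss has sensitivity one. Let $\Unif$ be the mechanism that names independent uniform cells. For every dataset and analyst, its number of hits, counted or waived, is distributed as $\Bin(T,1/A)$.

\begin{lemma}\label{lemma:core}
Let $p\in(0,1/2]$, $\beta\in(0,1/4]$ and $\Delta\ge0$. There are $A,T$ and $\alpha$ such that the following hold.
\begin{itemize}
\item[(i)] For every dataset and analyst, $\Unif$ has loss at most $\alpha$ with probability at least $p$.
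\item[(ii)] Suppose that an $\eps^*$-DP mechanism $M^*$ has loss at most $\alpha+\Delta$ with probability at least $1-\beta$, for every dataset and analyst. Then $e^{\eps^*}\ge\max\{L/6,\,2/3\}/p$.
\end{itemize}
\end{lemma}

\paragraph*{Parameters.} The largest atom of $\Poi(\Lambda)$ tends to zero as $\Lambda\to\infty$. Take $\Lambda$ to be a large integer, and let $k$ be the least integer with $\Pr[\Poi(\Lambda)\le k]>p$. Then $\Pr[\Poi(\Lambda)\le k+2\Delta]<1.05p$. By continuity, this inequality also holds for $\Poi((1-\nu)\Lambda)$, for some $\nu\in(0,1)$. Next choose an integer $J$ with
\begin{equation}\label{eq:J}
(1-\nu)^J\le p\beta/5.
\end{equation}
Finally let $T=\Lambda A$. By the Poisson limit theorem, for large enough $A$,
\begin{equation}\label{eq:binomial}
\Pr\big[\Bin(T,\tfrac1A)\le k\big]\ge p,\qquad\Pr\big[\Bin(T-J,\tfrac{1-\nu}A)\le k+2\Delta\big]\le1.05p.
\end{equation}
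Set $\alpha=k/2$. The first inequality gives (i). The next two subsections prove (ii). In them we write $\xi=e^{\eps^*}$.

\subsection{Reduction to a Forgetful Coin Game}\label{sec:forget}

Index the $n$ positions of a dataset by the vectors $v\in\Z_A^T$. For $g\in\Z_A^n$, let $D_g$ hold the record $g_v\cdot v$ in position $v$. We run $M^*$ on $D_g$ for uniformly random $g$.

For offsets $c\in\Z_A^t$ and verdicts $x\in\{0,1\}^t$, let $F(c,x)$ be the probability, over $g$ and $M^*$, that $a_i=\mine_i(D_g,x)+c_i$ for all $i\le t$ when the verdicts are fixed to $x$. Note that $F(c,x)$ does not depend on $x_t$.

\begin{claim}\label{claim:forget}
If $c$ and $c'$ agree on all rounds counted in $x$, then $F(c,x)\le\xi F(c',x)$.
\end{claim}

\begin{proof}
Let $v=c-c'$, padded with zeros. Obtain $g'$ from $g$ by adding $1$ to $g_v$. Every multiple of $v$ vanishes on the counted rounds, so it is active in rounds $1,\dots,t$. Hence $\mine_i(D_{g'},x)=\mine_i(D_g,x)+v_i$ for $i\le t$. The offsets $c$ for $D_g$ and the offsets $c'$ for $D_{g'}$ therefore describe the same answers. The two datasets differ in at most one record, and $g\mapsto g'$ is a bijection. Apply privacy and average over $g$.
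\end{proof}

From now on we keep only the hit indicators $b_i=\one[c_i=0]$. A \emph{state} is a sequence $u=(b_1,x_1,\dots,b_t,x_t)$. Let $P(1)=1/A$, $P(0)=1-1/A$ and $P(u)=\prod_iP(b_i)$. Let $f(u)$ be the average of $A^tF(c,x)$ over all $c$ with hit pattern $b$. Then $P(u)f(u)$ is the probability of the pattern $b$ under the verdicts $x$. It follows that $f(\emptyset)=1$ and
\begin{equation}\label{eq:f}
f(u,b,0)=f(u,b,1),\qquad\sum_{b\in\{0,1\}}P(b)f(u,b,1)=f(u).
\end{equation}

Write $u\sim u'$ if the two states have the same verdicts and the same hits on counted rounds. Then $f(u)\le\xi f(u')$. To see this, couple the two random offset vectors to be equal on counted rounds, and use Claim~\ref{claim:forget}.

In particular $f$ is positive everywhere, by induction. If $f(u)>0$, then $f(u,b,0)>0$ for some $b$, and hence for both, because $(u,0,0)\sim(u,1,0)$.

Define the lower envelope and its one-step average,
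\[
\varphi(u)=\min_{u'\sim u}f(u'),\qquad y(u)=\sum_bP(b)\,\varphi(u,b,1).
\]
They satisfy
\begin{equation}\label{eq:phi}
\varphi\le f\le\xi\varphi,\qquad y(u)\le\varphi(u),\qquad\varphi(u,b,0)=\min_{b'}\varphi(u,b',1).
\end{equation}
The second relation is \eqref{eq:f} applied at the state that attains $\varphi(u)$. The third holds because $f$ does not depend on the last verdict. It expresses the fact that the mechanism answers before it learns whether the round counts.

\subsection{Analysis of the Forgetful Game}

\paragraph*{The analyst.} At state $u$, the analyst waives the next round if
\[
\varphi(u,1,1)<(1-\nu)\,y(u),
\]
and counts it otherwise. Accuracy is required for every pair of a dataset and an analyst. So the analyst that faces $D_g$ may depend on $g$, and it can compute the state.

Let $u_t$ be the state after $t$ rounds. Its law, averaged over $g$, is $W(u_t)=P(u_t)f(u_t)$. Let $S$ be the event that there are at most $k+2\Delta$ counted hits. By assumption, $W(S^c)\le\beta$.

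\paragraph*{A reference process.} Define a second law $Q$, with the same analyst, and a process $m_t$ with $m_0=1$. At the state $u=u_{t-1}$, proceed as follows.
\begin{itemize}
\item If round $t$ is counted, draw $b_t=b$ with probability $P(b)\varphi(u,b,1)/y(u)$. Set $m_t=m_{t-1}\,y(u)/\varphi(u)$.
\item If round $t$ is waived, draw $b_t$ from $P$. Set $m_t=m_{t-1}\min_b\varphi(u,b,1)/\varphi(u)$.
\end{itemize}
By induction, $P(u_t)\varphi(u_t)=Q(u_t)\,m_t$. The likelihood ratio $w_t=W(u_t)/Q(u_t)$ is a $Q$-martingale with $w_0=1$, and \eqref{eq:phi} gives
\begin{equation}\label{eq:band}
m_t\le w_t\le\xi\,m_t.
\end{equation}
Moreover, $m_t$ is determined by $u_{t-1}$ and is nonincreasing in $t$.

The analyst's rule has two effects. Each waived round multiplies $m_t$ by less than $1-\nu$. Each counted round is a hit with conditional $Q$-probability at least $(1-\nu)/A$. Let $G$ be the event that at most $J$ rounds are waived, and let $\eta=4\beta\le1$. Then
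\begin{equation}\label{eq:SG}
Q(S\cap G)\le1.05p,\qquad m_T\le0.05\,p\,\eta\quad\text{outside }G.
\end{equation}
For the first bound, generate the $i$-th counted round from the $i$-th of a sequence of independent uniform variables in $[0,1]$. On $G$, the number of counted hits is at least the number of the first $T-J$ variables that fall below $(1-\nu)/A$. Now use \eqref{eq:binomial}. The second bound follows from \eqref{eq:J}.

\begin{claim}\label{claim:AY}
Let $\bar m_t=\max\{m_t,\eta\}$. Then $\Ex_Q[w_T/\bar m_T]\ge1+\Ex_Q[\ln(1/\bar m_T)]$.
\end{claim}

\begin{proof}
Since $\bar m_t$ is determined by $u_{t-1}$,
\[
\Ex_Q\Big[\frac{w_t}{\bar m_t}\,\Big|\,u_{t-1}\Big]-\frac{w_{t-1}}{\bar m_{t-1}}=w_{t-1}\Big(\frac1{\bar m_t}-\frac1{\bar m_{t-1}}\Big).
\]
We show that the right-hand side is at least $\ln(\bar m_{t-1}/\bar m_t)$. If $\bar m_t=\bar m_{t-1}$, both are zero. Otherwise $\bar m_{t-1}>\eta$, so $\bar m_{t-1}=m_{t-1}\le w_{t-1}$. The right-hand side is then at least $\bar m_{t-1}/\bar m_t-1\ge\ln(\bar m_{t-1}/\bar m_t)$. Sum over $t$ and use $w_0=\bar m_0=1$.
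\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:core}(ii)]
We bound both sides of Claim~\ref{claim:AY}. Split the left side over $S^c$, $S\cap G$ and $S\setminus G$. By \eqref{eq:band} and \eqref{eq:SG},
\[
\Ex_Q[w_T/\bar m_T]\le\frac{W(S^c)}\eta+1.05\,\xi p+0.05\,\xi p\le\frac14+1.1\,\xi p.
\]
For the right side, the event $m_T>\eta$ implies both $G$ and $w_T>\eta$. Hence
\[
Q(m_T>\eta)\le Q(S\cap G)+\frac{W(S^c)}\eta\le0.525+0.25<\frac45.
\]
So $\bar m_T=\eta$ with $Q$-probability at least $1/5$, and $\bar m_T\le1$ always. The claim now gives
\[
1.1\,\xi p\ge\frac34+\frac15\ln\frac1{4\beta}.
\]
The right-hand side is at least $3/4$ and at least $L/5$. Thus $\xi p\ge\max\{2/3,\,L/6\}$.
\end{proof}

\subsection{Adding Hints}

An \emph{extended dataset} consists of a dataset $D$ of the minefield game and $d$ further records, called \emph{hints}. Each hint is either blank or the name of a dataset of the game. (To have a single universe, let every record be a pair, and read only the component that is relevant to its position.) The loss ignores the hints. Let $D^+$ be $D$ with $d$ hints that all name $D$, and let $D^-$ be $D$ with $d$ blanks.

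\begin{lemma}\label{lemma:hints}
Suppose that $\Unif$ has loss at most $\alpha$ with probability at least $p_0>0$, for every dataset and analyst. Let $\eps>0$ and $d=\lceil\frac2\eps\ln(1+1/p_0)\rceil$. There is an $\eps$-DP mechanism $M$ on extended datasets with $\alpha_{1/2}(D^+)\le\alpha$ for every $D$.
\end{lemma}

\begin{proof}
For a dataset $C$ of the game, let $V_{C,\alpha}$ be defined from $\Unif$. Apply Lemma~\ref{lemma:sandwich} with $U=V_{C,\alpha}/p_0$, and with $N$ equal to $1$ at the root and $0$ elsewhere. This gives a strategy $H_C\le\Unif/p_0$ whose loss on $C$ is always at most $\alpha$.

If $n_C$ hints name $C$, define the flow
\[
B=\Unif+\sum_Cp_0\big(e^{\eps n_C/2}-1\big)H_C,
\]
and let $M$ play $B/B(\emptyset)$. This strategy depends only on the hints. Replacing a blank by $C$ increases $B$ by
\[
(e^{\eps/2}-1)\,p_0e^{\eps n_C/2}H_C\le(e^{\eps/2}-1)\,B,
\]
where we used $p_0H_C\le\Unif$. So every value of $B$, including $B(\emptyset)$, is multiplied by a factor in $[1,e^{\eps/2}]$. Any change of one hint consists of at most two such steps or their inverses. Hence $M$ is $\eps$-DP.

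On $D^+$, the coefficient of $H_D$ is at least $1$. So $M$ follows $H_D$ with probability at least $1/2$.
\end{proof}

\subsection{Wrap-up}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
(a) Take the game of Lemma~\ref{lemma:core} and $M=\Unif$. By part (i), $\alpha_p(D)\le\alpha$ for every $D$. So part (ii) applies to every booster.

(b) Let $r=\sqrt{\eps L}$, so that $r\ge1$ and $r/\eps\ge1$. Let $p_0=\frac23e^{-r}$. Take the game of Lemma~\ref{lemma:core} for the parameters $(p_0,\frac14,\Delta)$, and the mechanism $M$ of Lemma~\ref{lemma:hints}. Since $\ln(1+1/p_0)\le2r$, we have $d\le5r/\eps$.

Since $p\le1/2$, a booster on input $D^+$ exceeds the loss $\alpha+\Delta$ with probability at most $\beta$. By group privacy, on $D^-$ it does so with probability at most $e^{\eps^*d}\beta$.

If $\eps^*d\le L/2$, this probability is at most $\sqrt\beta\le1/4$. Applying Lemma~\ref{lemma:core}(ii) to the booster on the inputs $D^-$ then gives $e^{\eps^*}\ge2/(3p_0)=e^r$. Otherwise, $\eps^*>L/(2d)\ge r/10$.

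(c) This is a standard packing argument \cite{HT10} with a single round. Assume $\eps>0$, take $n>\Delta$, and let both the records and the answers range over $\{1,\dots,N\}$ with $N=\lfloor e^{\eps n/2}\rfloor$. Let $\ell(D,a)$ be the number of records different from $a$. The exponential mechanism with weights $e^{-\eps\ell/2}$ is $\eps$-DP, and on $(a,\dots,a)$ it has loss zero with probability at least $1/2$. A booster must therefore output $a$ on this input with probability at least $1/2$. Group privacy gives $Ne^{-\eps^*n}/2\le1$, and so $\eps^*\ge\eps/3$ when $n$ is large.
\end{proof}

\section{Proofs of the Further Results}

\subsection{Accuracy with Probability One}

\begin{proof}[Proof of Corollary~\ref{coro:one}]
Run Algorithm~\ref{algo:boost} with the level conditioned on $j<R$. The loss bound then always holds. Each level $j\le R-2$ on $D$ is compared with level $j+1$ on $D'$, exactly as in Section~\ref{sec:wrap-upper}. The remaining level $R-1$ has probability at most $e^{-\lambda(R-1)}=e^\lambda\beta\le e^{\eps^*}\beta$, which we add to the second privacy parameter.
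\end{proof}

\subsection{Approximate Privacy}

\begin{reminder}{Theorem~\ref{theo:approx}}
For $\eps\in(0,1]$, $\beta\in(0,1/16]$ and $\Delta\ge L$, there is an $\eps$-DP mechanism whose $(\eps^*,\beta)$-DP $(\frac12,\beta,\Delta)$-boosters all have $\eps^*\ge c(\eps^2L^2/\Delta)^{1/3}-3$.
\end{reminder}

We use two standard estimates. For even $T$ and integer $0\le\Gamma\le T/8$, we have $\Pr[\Bin(T,\frac12)\le\frac T2-\Gamma]\ge\frac1{15}e^{-16\Gamma^2/T}$ \cite{MV08}. A martingale $Z$ that starts at zero, with increments bounded by $1$ and total conditional variance at most $v$, satisfies $\Pr[Z\ge s]\le e^{-s^2/(3v)}$ for $0\le s\le v$ \cite{Fre75}.

\begin{proof}
We may assume $\eps^2L^2\ge\Delta$, as the bound is otherwise vacuous for $c\le1$. Let $\Gamma=512\lceil\Delta\rceil$ and $b_0=(\eps L\Gamma)^{1/3}$. Then $1\le b_0\le\Gamma/8$. Let $T$ be the largest even integer that is at most $\Gamma^2/b_0$, and put $b=\Gamma^2/T$. Then $T\ge8\Gamma$ and $b_0\le b\le2b_0$.

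Play the minefield game with $A=2$ and $\alpha=(T/2-\Gamma)/2$. Lemma~\ref{lemma:hints} applies with $p_0=e^{-16b}/15$, and gives a mechanism $M$ with $d+1\le40b/\eps$. By group privacy, a booster of $M$ on input $D^-$ exceeds the loss $\alpha+\Delta$ with probability at most
\[
\beta'=(d+1)e^{\eps^*d}\beta\le e^{(\eps^*+1)d}\beta.
\]

Run the booster on $D_g^-$ for uniform $g$, as in Section~\ref{sec:forget}. The analyst waives each round independently with probability $\rho=\Gamma/(4T)$. Let $\sigma_t=-1$ if round $t$ is a hit and $\sigma_t=1$ otherwise. Let $\Sigma_1$ and $\Sigma_0$ be the sums of $\sigma_t$ over the counted and the waived rounds, respectively.

We first show that accuracy makes $\Sigma_0$ positive. By the Chernoff bound, at most $\Gamma/2$ rounds are waived, except with probability $e^{-\Gamma/12}\le e^{-b^2/(12\Gamma)}$. If, in addition, the loss is at most $\alpha+\Delta$, then
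\[
\Sigma_1\ge(T-\Gamma/2)-2(T/2-\Gamma+2\Delta)\ge\Gamma.
\]
Each verdict $x_t$ is independent of $\sigma_t$ and of the past. So $Z=\rho\Sigma_1-(1-\rho)\Sigma_0$ is the final value of a martingale with increments bounded by $1$ and total conditional variance at most $\rho T$. If $\Sigma_1\ge\Gamma$ and $\Sigma_0\le0$, then $Z\ge\rho\Gamma$. This has probability at most $e^{-\rho\Gamma^2/(3T)}=e^{-b^2/(12\Gamma)}$. Altogether,
\[
\Pr[\Sigma_0\le0]\le\beta'+2e^{-b^2/(12\Gamma)}.
\]

Next we use privacy. Fix the verdicts, and let $v$ be the indicator vector of the waived rounds. Flipping $g_v$ changes one record and moves the mine in every waived round. For a given transcript, it therefore negates $\Sigma_0$. Averaging over $g$ and the verdicts gives $\Pr[\Sigma_0>0]\le e^{\eps^*}\Pr[\Sigma_0<0]+\beta$. Since $1+e^{\eps^*}\le e^{\eps^*+1}$, we obtain
\[
1\le e^{\eps^*+1}\big(\beta'+2e^{-b^2/(12\Gamma)}\big)+\beta.
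\]

If $(\eps^*+1)(d+1)\le L/2$, then $e^{\eps^*+1}\beta'\le\sqrt\beta\le1/4$, and the last display gives $\eps^*\ge b^2/(12\Gamma)-3$. Otherwise $\eps^*\ge\eps L/(80b)-1$. In both cases $\eps^*\ge\frac1{160}(\eps^2L^2/\Gamma)^{1/3}-3$. As $\Gamma\le1024\Delta$, the theorem follows.
\end{proof}

\subsection{Failure of the Extension Theorem}

\begin{reminder}{Theorem~\ref{theo:extension}}
For all $\eps,\eps^*>0$, some interactive mechanism is $\eps$-DP on a set $\mathcal H$ and has no $\eps^*$-DP extension.
\end{reminder}

The proof combines our two constructions. A ladder of safe strategies built from $\Unif$ pays its inflation factor only once, however far apart the two inputs are. Hints add enough distance to absorb that factor.

\begin{proof}
Let $p_0=e^{-\eps^*}/2$. For an integer $R\ge1$, put $K=2R/p_0$ and $d=\lceil\ln(K(R+1))/\eps\rceil$. Since $d$ grows logarithmically in $R$, we can fix $R$ such that $e^{\eps^*d-\eps R}\le1/4$. Take the game and the target $\alpha$ of Lemma~\ref{lemma:core} for the parameters $(p_0,\frac14,R)$.

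Let $\theta_j=p_0(1-j/(2R))$. For $j<R$, let $W_{D,j}$ be given by Lemma~\ref{lemma:safe} for the mechanism $\Unif$, the target $\alpha+j$ and the thresholds $\theta_j,\theta_{j+1}$. Let $W_{D,R}=\Unif$. Let $\mathcal H$ consist of all extended datasets $D^+$ with $d$ hints, and define
\[
M_{D^+}=\sum_{j=0}^R\mu_jW_{D,j},\qquad\mu_j\propto e^{-\eps j}.
\]
This mechanism exceeds the loss $\alpha+R$ with probability at most $e^{-\eps R}$.

Let $D,D'$ be at distance $r\ge1$. Since $\Unif$ ignores its input, $V_{D',\alpha+j+r}\ge V_{D,\alpha+j}$. So, whenever $j+r<R$,
\[
\Safe(D,\alpha+j,\theta_{j+1})\subseteq\Safe(D',\alpha+j+r,\theta_{j+r}).
\]
By Lemma~\ref{lemma:safe}, it follows that $W_{D,j}\le KW_{D',j'}$ for every $j$, where $j'=\min\{j+r,R\}$. Also $\mu_j\le e^{\eps r}\mu_{j'}$. Summing over the $R+1$ levels gives
\[
M_{D^+}\le K(R+1)e^{\eps r}M_{(D')^+}\le e^{\eps(r+d)}M_{(D')^+}.
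\]
The distance between $D^+$ and $(D')^+$ is exactly $r+d$. Hence $M$ is $\eps$-DP on $\mathcal H$.

Suppose that an $\eps^*$-DP mechanism agrees with $M$ on $\mathcal H$. By group privacy, on each $D^-$ it exceeds the loss $\alpha+R$ with probability at most $e^{\eps^*d-\eps R}\le1/4$. Lemma~\ref{lemma:core}(ii) then gives $e^{\eps^*}\ge2/(3p_0)=\frac43e^{\eps^*}$, a contradiction.
\end{proof}

\end{document}
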